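# Approximating the VC-Dimension of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of vertices of a graph is *shattered* if each of its subsets is its intersection with a closed neighborhood. The *VC-dimension* $d$ is the largest size of such a set. We ask how closely $d$ can be approximated on $k$-degenerate graphs in time $f(k)\,n^c$, where $c$ does not depend on $k$. For every $0<\varepsilon\le1$, we find a shattered set of size at least $\lfloor d/(1+\varepsilon)\rfloor$ in time $2^{O(k\log k)}n^{1/\varepsilon}$. In linear time we obtain ratio $2$, whereas the best previous ratio was $1+\log k$. We also give a matching reduction. Lowering the exponent $1/\varepsilon$ for a single $\varepsilon<1$ would save a constant fraction of the exponent of exhaustive search for $K$-cliques in hypergraphs, at all uniformities up to $K^{0.99}$. For constant-depth circuits, the lower bound on the exponent is unconditional.

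**Keywords:** VC-dimension, degeneracy, approximation algorithm, locally decodable code

## 1 Introduction

The VC-dimension [18] measures the complexity of a set system, and it becomes a graph parameter when applied to neighborhoods. Computing it is LOGNP-hard for set systems [17] and for graphs [11], and there are conditional inapproximability results in general [14].

Real networks are easier. Coudert, Csikós, Ducoffe and Viennot [4] computed the exact value on graphs with millions of vertices. Their linear-time heuristic usually came within one of the answer, but it has no guarantee. Their upper bounds, in terms of size, maximum degree and degeneracy, were often far above the answer, and they single out quick estimation as a point to be improved. This suggests a quantitative question.

> *What is the best ratio within which the VC-dimension of a sparse graph can be estimated in linear time, or in time $n^c$ for a given $c$?*

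We measure sparsity by the degeneracy $k$, and allow a factor depending only on $k$ in the running time.

The closest earlier work is by Drange, Greaves, Muzi and Reidl [7], who use open neighborhoods. They compute the VC-dimension in time $k^{O(k)}n^{\lceil1+\log k\rceil}$, and show that an exponent $o(\log k)$ would give an exponent $o(K)$ for $K$-Clique. They also obtain ratio $1+\varepsilon$ with exponent $\lceil(1+\log k)/(1+\varepsilon)\rceil$, and hence ratio $1+\log k$ in linear time [7, Theorem 19 and Corollary 20]. In these results, either the ratio or the exponent grows with $k$. Foucaud, Gahlawat, Mc Inerney and Tale [8] give a fixed-parameter algorithm with additive error one under the stronger assumption of bounded maximum degree.

**Our Contributions.** The main result is an approximation scheme in which neither the ratio nor the exponent depends on $k$ (Theorem 2). Up to rounding, it achieves ratio $1+\varepsilon$ in time $2^{O(k\log k)}n^{1/\varepsilon}$. This means ratio $2$ in linear time, $5/3$ in time $n^{3/2}$, and $3/2$ in quadratic time. The linear-time algorithm has no rounding loss.

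Next, we give a reduction that matches this whole curve (Theorem 1). Any smaller exponent, and in particular any ratio below $2$ in linear time, would give a large speed-up for clique detection in hypergraphs (Corollary 1). For constant-depth circuits, no smaller exponent is possible (Corollary 2). The reduction uses locally decodable codes of nearly optimal rate, which create the gap at almost no cost in the exponent.

Finally, we prove that the VC-dimension is at most the sum of two lower bounds, each computable in linear time for fixed $k$ (Lemma 3).

**Organization.** Section 2 fixes notation. Section 3 states the hardness results, whose proofs are in the appendices. Section 4 proves the bounds behind the algorithm, which is given in Section 5.

## 2 Definitions and notation

Logarithms are in base 2, and $[D]=\{1,\dots,D\}$. Let $G=(V,E)$ have $n\ge1$ vertices. We write $N[v]$ for the closed neighborhood of $v$. A set $Z$ *dominates* $U$ if $U\subseteq\bigcup_{z\in Z}N[z]$.

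The *trace* of $v$ on $X$ is $N[v]\cap X$. The set $X$ is *shattered by* $Q\subseteq V$ if every subset of $X$ is the trace of a vertex of $Q$. It is *shattered* if it is shattered by $V$. Subsets of shattered sets are shattered. We write $d=\mathrm{VCdim}(G)$ for the largest size of a shattered set.

The graph is *$k$-degenerate* if it has a vertex ordering $\prec$ in which every vertex has at most $k$ earlier neighbors. Such an ordering can be found in time $O(kn)$. We fix one, and assume $k\ge2$. Let $L(v)$ be the set of earlier neighbors of $v$, and let $L[v]=L(v)\cup\{v\}$. We call a set *local* if it is contained in some $L[v]$. We use the bound $d\le k+1$ [4, Lemma 2].

As in [7], a dictionary operation takes time proportional to the length of its key. Hashing achieves this in expectation, and search trees lose a factor $O(\log n)$.

A *$K$-clique* of a $w$-uniform hypergraph is a set of $K$ vertices all of whose $w$-subsets are hyperedges. On $M$ vertices, exhaustive search detects one in time $O(M^K)$ for fixed $K$.

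## 3 Hardness of approximation

The following reduction is proved in Appendix A. Its hidden constants depend on $\varepsilon,\alpha,\delta$ and $K$.

**Theorem 1.** *Let $\varepsilon,\alpha,\delta\in(0,1)$. For every sufficiently large $K$ there is an integer $D$ with the following property. Given a $w$-uniform hypergraph $H$ on $M$ vertices, with $2\le w\le K^\alpha$, one can construct in time $O(M^{(\varepsilon+\delta)K})$ a $2^D$-degenerate bipartite graph $G_H$ such that*

- *$\mathrm{VCdim}(G_H)\ge D$ if $H$ has a $K$-clique;*
- *$\mathrm{VCdim}(G_H)<\lfloor D/(1+\varepsilon)\rfloor$ otherwise.*

Call an integer between $\lfloor d/(1+\varepsilon)\rfloor$ and $d$ an *$\varepsilon$-estimate* of the VC-dimension.

**Corollary 1.** *Let $0<\varepsilon<1$ and $1\le c<1/\varepsilon$. Suppose that, for every fixed $k$, an $\varepsilon$-estimate can be computed in time $O(n^c)$ on $k$-degenerate graphs. Then there is $\gamma<1$ such that, for every $\alpha\in(0,1)$, all sufficiently large $K$ and all $2\le w\le K^\alpha$, one can detect $K$-cliques in $w$-uniform hypergraphs in time $O(M^{\gamma K})$.*

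*Proof.* Choose $\delta$ so that $\gamma=c(\varepsilon+\delta)<1$. An $\varepsilon$-estimate for $G_H$ is at least $\lfloor D/(1+\varepsilon)\rfloor$ exactly when $H$ has a $K$-clique. ∎

The hyperclique hypothesis [13] excludes every polynomial improvement over $M^K$, already for $w=3$. Corollary 1 needs much less. It only requires that a fixed fraction of the exponent cannot be saved at all these uniformities simultaneously. We do not use the Exponential Time Hypothesis or its strong form; see [15] for recent developments concerning the former.

For circuits no assumption is needed. We consider AND, OR and NOT gates of unbounded fan-in, and count wires. The graph may be given by its adjacency matrix, or by the lists $L(v)$ padded to a fixed length.

**Corollary 2.** *Let $0<\varepsilon<1$ and $1\le c<1/\varepsilon$. There are integers $k,D$ such that no family of constant-depth circuits of size $O(n^c)$ distinguishes $k$-degenerate graphs with $d\ge D$ from those with $d<\lfloor D/(1+\varepsilon)\rfloor$.*

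That the exponent must depend on $\varepsilon$ at all follows from the basic assumption of parameterized complexity.

**Proposition 1.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm computes an $\varepsilon$-estimate in time $f(k,\varepsilon)\,n^{O(1)}$ with $f$ computable.*

These two statements are proved in Appendix B.

## 4 Simple bounds

The first lemma is implicit in the proof of [7, Lemma 15], where it serves to bound $|X|$ by counting. We use it to locate a shattered set. Searching for a set shattered by the neighbors of one vertex is also the idea of the bounded-degree algorithm of [8].

**Lemma 1.** *Let $X$ be shattered, let $P\subseteq X$ be a set that is not local, and let $x$ be the last vertex of $P$. Then $X\setminus P$ is shattered by $L(x)$.*

*Proof.* Given $Y\subseteq X\setminus P$, take a vertex $v$ with trace $P\cup Y$ on $X$. If $v\succeq x$, then $P\subseteq L[v]$, which is excluded. So $v\prec x$. Since $x\in N[v]$, we get $v\in L(x)$. The trace of $v$ on $X\setminus P$ is $Y$. ∎

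To avoid a rounding loss in linear time, we treat the empty trace separately. We use a domination core in the sense of [5], obtained by branching in the manner of [1].

**Lemma 2.** *In time $2^{O(k\log k)}n$ one can compute a set $F$ of $2^{O(k\log k)}$ vertices such that every set of at most $k+1$ vertices that dominates $F$ also dominates $V$.*

*Proof.* For $U\subseteq V$ and $j\ge0$, we construct $F(U,j)\subseteq U$ such that every set of at most $j$ vertices dominating $F(U,j)$ dominates $U$.

If $|U|\le j(k+1)$, take $F(U,j)=U$. Otherwise choose $U_0\subseteq U$ of size $j(k+1)+1$. For $j=0$, take $F(U,0)=U_0$, which the empty set does not dominate. For $j\ge1$, take
$$F(U,j)=U_0\cup\bigcup_{u\in U_0}\ \bigcup_{z\in L(u)}F(U\setminus N[z],\,j-1).$$
Suppose that $|Z|\le j$ and $Z$ dominates this set. Some $z\in Z$ satisfies $|N[z]\cap U_0|>k+1\ge|L[z]|$, so $z\in L(u)$ for some $u\in U_0$. The set $F(U\setminus N[z],j-1)$ avoids $N[z]$, so it is dominated by $Z\setminus\{z\}$. By induction, $Z\setminus\{z\}$ dominates $U\setminus N[z]$. Hence $Z$ dominates $U$.

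Let $F=F(V,k+1)$. The recursion has depth $k+1$ and branching $O(k^3)$. Each call adds $O(k^2)$ vertices and takes time $k^{O(1)}n$. ∎

Fix such a set $F$, which is necessarily nonempty. Let $a$ be the largest size of a local shattered set. Let $b$ be the largest size of a set shattered by $L(x)\cup\{f\}$, over all $x\in V$ and $f\in F$.

**Lemma 3.** *We have $\max\{a,b\}\le d\le a+b$.*

*Proof.* The first inequality is immediate. For the second, assume $d\ge1$, so that $a\ge1$. Let $X$ be shattered with $|X|=d$, and let $x$ be its last vertex. Choose $P\subseteq X$ of size $a$ containing $x$, and put $Z=X\setminus P$.

For a nonempty $Y\subseteq Z$, take $v$ with trace $P\cup Y$ on $X$. The set $P\cup Y$ is shattered and has more than $a$ elements, so it is not contained in $L[v]$. Thus $v\prec x$, and $v\in L(x)$. The trace of $v$ on $Z$ is $Y$.

Since $Z$ is shattered, it does not dominate $V$. By Lemma 2, some $f\in F$ has empty trace on $Z$. So $L(x)\cup\{f\}$ shatters $Z$, and $d-a\le b$. ∎

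## 5 Algorithm

**Theorem 2.** *Given a $k$-degenerate graph and a rational $\varepsilon\in(0,1]$, Algorithm 1 returns a shattered set of size at least*
$$\max\left\{\left\lceil\frac d2\right\rceil,\ \left\lfloor\frac d{1+\varepsilon}\right\rfloor\right\}$$
*in time $2^{O(k\log k)}\,n^{1/\varepsilon}$.*

### 5.1 Outline of the method

Let $X$ be a largest shattered set, and suppose that we accept to lose $r$ of its elements. If some $r$-subset of $X$ is not local, Lemma 1 gives $b\ge d-r$, and linear time suffices.

Otherwise $X$ is a clique in the $r$-uniform hypergraph of local sets. For fixed $k$ this hypergraph has $O(n)$ hyperedges, so its cliques of size $d-r$ can be listed in time $O(n^{(d-r)/r})$. Ratio $1+\varepsilon$ corresponds to $(d-r)/r=1/\varepsilon$.

> **Algorithm 1:** ApproximateVCdim$(G,\varepsilon)$
>
> 1. Compute the ordering $\prec$ and the set $F$ of Lemma 2.
> 2. Test every local set for being shattered.
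> 3. Find a largest set shattered by some $L(x)\cup\{f\}$ with $x\in V$ and $f\in F$.
> 4. For $d'=1,\dots,k+1$, put $s=\lfloor d'/(1+\varepsilon)\rfloor$ and $r=d'-s$. If $r<s$, apply Lemma 6 to the family of local $r$-sets, and test each listed $s$-set for being shattered.
> 5. Return the largest shattered set found.

### 5.2 Subroutines

**Lemma 4** (Drange et al. [7, Theorem 7]). *After preprocessing in time $2^{O(k)}n$, one can compute in time $2^{O(k)}$, for any set $Q$ of at most $k+1$ vertices, the number of vertices having each possible trace on $Q$.*

The cited theorem concerns open neighborhoods. Only the vertices of $Q$ have different open and closed traces on $Q$, and their contributions can be corrected one by one. In particular, we can test whether $Q$ is shattered in time $2^{O(k)}$.

**Lemma 5.** *After the same preprocessing, the largest size of a set shattered by a given $Q$, with $|Q|\le k+1$, can be found in time $2^{O(k\log k)}$. A set of that size can then be found in time $O(k^2n)$.*

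*Proof.* Let $T_i=N[z_i]\cap Q$. Since adjacency is symmetric, $z_1,\dots,z_j$ are distinct and form a set shattered by $Q$ if and only if
$$\bigl\{\{i: q\in T_i\}:q\in Q\bigr\}=2^{[j]}.$$
This condition depends only on the $T_i$, and it forces $j\le\log(k+1)$. Lemma 4 tells us which traces on $Q$ occur. We try all tuples of at most $\log(k+1)$ of them. One pass over $V$ then finds vertices with the chosen traces. ∎

The next lemma is a special case of worst-case optimal join evaluation [16]. We include a short proof by degree splitting.

**Lemma 6.** *Let $1\le r<s$, and let $\mathcal F$ be a family of $m\ge1$ sets of size $r$. In time $s^{O(s)}m^{s/r}$ one can produce a list of $s$-sets that includes every $s$-set all of whose $r$-subsets belong to $\mathcal F$.*

*Proof.* We use induction on $r$. For $r=1$, list all $s$-sets of the $m$ vertices.

For $r\ge2$, let $m_v$ be the number of members of $\mathcal F$ containing $v$. At most $rm^{1/r}$ vertices have $m_v>m^{(r-1)/r}$. List all $s$-sets of these vertices; there are at most $r^sm^{s/r}$.

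For every other $v$ with $m_v\ge1$, recurse with parameters $(r-1,s-1)$ on $\{S\setminus\{v\}:v\in S\in\mathcal F\}$, and add $v$ to each resulting set. This covers all remaining required sets. Summing over these vertices,
$$\sum_v m_v^{(s-1)/(r-1)}\le m^{(s-r)/r}\sum_v m_v\le r\,m^{s/r}.$$
So the running time is at most $\kappa(r,s)\,m^{s/r}$, where $\kappa(r,s)\le r\,\kappa(r-1,s-1)+s^{O(s)}$. This gives $\kappa(r,s)=s^{O(s)}$. ∎

### 5.3 Analysis

*Proof of Theorem 2.* Steps 2 and 3 find shattered sets of sizes $a$ and $b$. By Lemma 3, one of them has size at least $\lceil d/2\rceil$.

Assume $d\ge1$, and consider the iteration $d'=d$ of Step 4. If $r\ge s$, then $s\le d/2$ and we are done. Otherwise let $X$ be a shattered set of size $d$. If some $r$-subset of $X$ is not local, Lemma 1 gives $b\ge d-r=s$. If all are local, Step 4 lists every $s$-subset of $X$, and these are shattered. In both cases the output has size at least $s$.

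There are at most $2^{k+1}n$ local sets and $n|F|$ pairs $(x,f)$. In Step 3 we recover the set itself only for the best pair. By Lemmas 2, 4 and 5, Steps 1–3 take time $2^{O(k\log k)}n$.

In Step 4 we have $d'\ge(1+\varepsilon)s$, so $s/r\le1/\varepsilon$. There are at most $(k+1)^rn$ local $r$-sets, and the iteration is skipped if there are none. Listing and testing therefore take time
$$2^{O(k)}s^{O(s)}\bigl((k+1)^rn\bigr)^{s/r}\le2^{O(k\log k)}n^{1/\varepsilon}.\qquad∎$$

## 6 Conclusion

On graphs of bounded degeneracy, time $n^c$ with $c\ge1$ suffices for ratio $1+1/c$, up to rounding. No better ratio is possible unless hypergraph cliques admit the speed-up of Corollary 1.

The factor $2^{O(k\log k)}$ is too large for most networks studied in [4], and we have not implemented the algorithm. It would be interesting to compute $a$ and $b$ by a pruned search like theirs, and to compare $a+b$ with their upper bounds.

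## References

1. N. Alon and S. Gutner. Linear time algorithms for finding a dominating set of fixed size in degenerated graphs. *Algorithmica* 54, 2009.
2. N. Alon and M. Luby. A linear time erasure-resilient code with nearly optimal recovery. *IEEE Transactions on Information Theory* 42, 1996.
3. K. Amano. $k$-Subgraph isomorphism on $\mathrm{AC}^0$ circuits. *Computational Complexity* 19, 2010.
4. D. Coudert, M. Csikós, G. Ducoffe and L. Viennot. Practical computation of graph VC-dimension. arXiv:2405.07588, 2024.
5. A. Dawar and S. Kreutzer. Domination problems in nowhere-dense classes. *FSTTCS*, 2009.
6. R. G. Downey, P. A. Evans and M. R. Fellows. Parameterized learning complexity. *COLT*, 1993.
7. P. G. Drange, P. Greaves, I. Muzi and F. Reidl. Computing complexity measures of degenerate graphs. arXiv:2308.08868, 2023.
8. F. Foucaud, H. Gahlawat, F. Mc Inerney and P. Tale. The parameterized complexity of computing the VC-dimension. arXiv:2510.17451, 2025.
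9. A. Guo, S. Kopparty and M. Sudan. New affine-invariant codes from lifting. *ITCS*, 2013.
10. S. Kopparty, O. Meir, N. Ron-Zewi and S. Saraf. High rate locally-correctable and locally-testable codes with sub-polynomial query complexity. arXiv:1504.05653, 2015.
11. E. Kranakis, D. Krizanc, B. Ruf, J. Urrutia and G. Woeginger. The VC-dimension of set systems defined by graphs. *Discrete Applied Mathematics* 77, 1997.
12. B. Lin. Constant approximating $k$-clique is W[1]-hard. *STOC*, 2021.
13. A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.
14. P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. *COLT*, 2017.
15. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
16. H. Q. Ngo, E. Porat, C. Ré and A. Rudra. Worst-case optimal join algorithms. *Journal of the ACM* 65, 2018.
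17. C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences* 53, 1996.
18. V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

## A Proof of Theorem 1

We encode a clique as a word of length $D$. A large shattered set will be a word with some positions erased, from which a clique can still be decoded. Locally decodable codes have been used before to create gaps in parameterized problems, notably by Lin [12]. Here the rate must also be nearly optimal, since it determines the exponent.

### A.1 From words to graphs

The following construction generalizes the reduction of Downey, Evans and Fellows [6], in the bipartite form of [7, Theorem 17]. That reduction corresponds to $h=2$ and $s=D$ below.

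Let $\Sigma$ be a finite alphabet. A *letter* is a pair $(i,y)\in[D]\times\Sigma$, and $i$ is its *position*. A *partial word* is a set of letters with distinct positions. We regard elements of $\Sigma^D$ as partial words of size $D$.

Let $2\le h\le D$, and let $\mathcal A$ be a family of partial words of size at most $h$ that is closed under taking subsets. The bipartite graph $G(\mathcal A)$ has the letters on one side. The other side consists of:

- a vertex $g_S$ for every $S\subseteq[D]$ with $|S|>h$, adjacent to all letters with position in $S$;
- a vertex $v_\sigma$ for every partial word $\sigma$ of size at most $h$, adjacent to the letters of $\sigma$ if $\sigma\in\mathcal A$, and isolated otherwise.

There are $O(2^D|\Sigma|^h)$ vertices. Ordering the $g_S$ first, the letters next and the $v_\sigma$ last shows that the graph is $2^D$-degenerate.

**Lemma 7.** *Suppose that $h+2\le s\le D$ and $2^s>2D+1$, and that $t=h-(D-s)$ is at least $2$.*

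1. *If a word of $\Sigma^D$ has all its subsets of size at most $h$ in $\mathcal A$, then $\mathrm{VCdim}(G(\mathcal A))\ge D$.*
2. *If $\mathrm{VCdim}(G(\mathcal A))\ge s$, then some partial word of size $s$ has all its subsets of size at most $t$ in $\mathcal A$.*

*Proof.* In (1), the word is shattered. Its subsets of size greater than $h$ are traces of the $g_S$, and the others are traces of the $v_\sigma$.

For (2), let $Z$ be shattered with $|Z|=s$, and take $v$ with $Z\subseteq N[v]$. Suppose that $v\in Z$, and pick another $y\in Z$. The graph has no triangle, so only the closed neighborhoods of $v$ and $y$ contain both vertices. But $2^{s-2}\ge4$ traces must contain both. Hence $v\notin Z$, and $Z$ lies on one side.

Suppose that $Z$ contains no letter. Every $z\in Z$ has $|N[z]|\ge2^{s-1}>h+1$, so $Z$ consists of vertices $g_S$. The letters then have at most $D$ different traces on $Z$, and every other trace is empty or a singleton. This gives $2^s\le D+s+1$, a contradiction.

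So $Z$ consists of letters. For $y\in Z$, the trace $Z\setminus\{y\}$ has more than $h$ elements, so it comes from some $g_S$. Therefore no other letter of $Z$ has the position of $y$, and $Z$ is a partial word.

Every $g_S$ has at least $h+1-(D-s)=t+1$ neighbors in $Z$, while the trace of a letter has size at most one. Thus each $t$-subset of $Z$ is the trace of some $v_\sigma$ with $\sigma\in\mathcal A$. Since $t\le s$ and $\mathcal A$ is closed under subsets, the claim follows. ∎

### A.2 A locally decodable code

Locally decodable codes approaching the Singleton bound are due to Kopparty, Meir, Ron-Zewi and Saraf [10]. We need a version for erasures, and prove it by their method: the Alon–Luby transformation [2] applied to a code of high rate. For the latter we take the lifted parity code of Guo, Kopparty and Sudan [9], to whom the next lemma is due.

**Lemma 8.** *Fix $m\ge2$, and let $q$ tend to infinity through powers of two. The space of functions $\mathbb F_q^m\to\mathbb F_q$ that sum to zero on every line has dimension $(1-o(1))q^m$.*

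*Proof.* The monomials $y_1^{i_1}\cdots y_m^{i_m}$ with $0\le i_l<q$ form a basis of all functions. Fix $g$ with $2^g>m$, and mark $\lfloor(\log q)/g\rfloor$ disjoint windows of $g$ consecutive binary digits. Call a monomial *good* if all its exponents are zero throughout some common window. The proportion of monomials that are not good is $(1-2^{-mg})^{\lfloor(\log q)/g\rfloor}=o(1)$.

Restrict a good monomial to a line with parameter $\tau$. In characteristic two, the result is a linear combination of powers $\tau^j$ with $j=j_1+\dots+j_m$, where each $j_l$ has its binary ones among those of $i_l$. The sum of $\tau^j$ over $\mathbb F_q$ vanishes unless $j=c(q-1)$ with $1\le c\le m$.

Let the zero window consist of digits $o,\dots,o+g-1$. The residue of $j$ modulo $2^{o+g}$ is at most $m(2^o-1)$. The residue of $c(q-1)$ is $2^{o+g}-c>m2^o-m$. So $j\ne c(q-1)$, and good monomials sum to zero on every line. ∎

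For a map $C:A^K\to B^D$, say that $R\subseteq[D]$ *determines* $j\in[K]$ if $x_j=x'_j$ whenever $C(x)$ and $C(x')$ agree on $R$.

**Lemma 9.** *Let $\rho,\eta,\alpha\in(0,1)$. For every sufficiently large $K$, there are an integer $D\ge K$, finite sets $A,B$ of size at least two, and a map $C:A^K\to B^D$ such that:*

1. *$\dfrac{\log|B|}{\log|A|}\le\dfrac{(1+\eta)K}{\rho D}$;*
2. *for every $Z\subseteq[D]$ with $|Z|\ge\rho D$ and every $j\in[K]$, some $R\subseteq Z$ with $|R|\le\eta D/K^\alpha$ determines $j$.*

*Proof.* **Parameters.** Fix an integer $m>3/(1-\alpha)$, and fix $\xi\in(0,1)$ with $(1-\xi)^{-3}\le1+\eta$. Let $q$ be the least power of two with $(1-\xi)q^m\ge K/\xi$, and let $u=\lfloor(1-\xi)q^m/K\rfloor$. Then
$$u\le2^m/\xi,\qquad(1-\xi)^2q^m\le uK\le(1-\xi)q^m.$$

Identify $[D]$ with the family $\Omega$ of all $q^2$-element subsets of $\mathbb F_q^m$, so that $D\ge q^m\ge K$. Put $\pi=q^{2-m}$. For a point $p$, the set $\Omega_p=\{\omega\in\Omega:p\in\omega\}$ has size $\pi D$. Let $\mathbb F$ be an extension of $\mathbb F_q$ with at least $\pi D$ elements. Set
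$$e=\lceil(1-\xi)\rho\pi D\rceil,\qquad A=(\mathbb F^e)^u,\qquad B=\mathbb F^{q^2}.$$
Property (1) holds because
$$\frac{\log|B|}{\log|A|}=\frac{q^2}{eu}\le\frac{q^2K}{(1-\xi)^3\rho\pi Dq^m}=\frac K{(1-\xi)^3\rho D}.$$

**Encoding.** For large $K$, the space in Lemma 8 has dimension at least $uK$. So there are $uK$ points at which its members can take arbitrary prescribed values. Write $x\in A^K$ on these points, using $u$ points for each $x_j$. Working coordinatewise over $\mathbb F_q$, extend this to a function $\varphi:\mathbb F_q^m\to\mathbb F^e$ that sums to zero on every line.

For each $p$, regard $\varphi(p)$ as a polynomial of degree less than $e$ over $\mathbb F$. Evaluate it at $\pi D$ fixed distinct elements of $\mathbb F$, and store one value at each position of $\Omega_p$. Any $e$ of these values determine $\varphi(p)$. Every position receives $q^2$ values, and this defines $C(x)\in B^D$.

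**Decoding.** Let $|Z|=\zeta D$ with $\zeta\ge\rho$. Call $p$ *bad* if $|Z\cap\Omega_p|<(1-\xi)\zeta\pi D$. If $p$ is not bad, then $|Z\cap\Omega_p|\ge e$, so these positions determine $\varphi(p)$.

Let $\beta$ be the number of bad points, and let $Y$ count the bad points in a uniformly random $\omega\in\Omega$. This variable is hypergeometric, with mean $\pi\beta$ and variance at most $\pi\beta$. By the definition of bad points and the Cauchy–Schwarz inequality,
$$\xi\zeta\pi\beta\le\mathbb E\bigl[(\pi\beta-Y)\mathbf 1_{\omega\in Z}\bigr]\le\sqrt{\zeta\pi\beta}.$$
Hence $\beta\le q^{m-2}/(\xi^2\rho)$, which is less than $q^{m-1}$ for large $K$.

At least $q^{m-1}$ lines pass through any point $p$, and they are disjoint apart from $p$. On one of them, none of the other $q-1$ points is bad. The values of $\varphi$ at these points determine $\varphi(p)$, and they can be read from at most $q\pi D$ positions of $Z$.

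Doing this for the $u$ points that carry $x_j$ uses at most $uq^{3-m}D$ positions. Since $K\le q^m$, we have
$$uq^{3-m}K^\alpha\le(2^m/\xi)\,q^{3-(1-\alpha)m}\le\eta$$
for large $K$. This proves (2). ∎

### A.3 The reduction

*Proof of Theorem 1.* **Parameters.** Choose $0<\eta<(1-\varepsilon)/(1+\varepsilon)$ small enough that, with $\rho=(1-\eta)/(1+\varepsilon)$,
$$\frac{1+\eta}{\rho}\left(\frac{\varepsilon}{1+\varepsilon}+2\eta\right)\le\varepsilon+\frac\delta2.\tag{1}$$
This is possible because the left side tends to $\varepsilon$ as $\eta\to0$. Take $D,A,B,C$ from Lemma 9, and set
$$s=\left\lfloor\frac D{1+\varepsilon}\right\rfloor,\qquad t=\lfloor\eta D\rfloor,\qquad h=D-s+t.$$
For large $K$, and hence large $D$, the hypotheses of Lemma 7 hold. We also have $s\ge\rho D$ and $h\le\bigl(\frac{\varepsilon}{1+\varepsilon}+2\eta\bigr)D$. None of these objects depends on $H$.

Add isolated vertices to $H$ so that its vertex set can be identified with $A^\lambda$ for some integer $\lambda$. This multiplies $M$ by at most the constant $|A|$. Put $\Sigma=B^\lambda$. Applying $C$ separately in each of the $\lambda$ coordinates gives a map
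$$\widehat C:V(H)^K\to\Sigma^D$$
that still has property (2) of Lemma 9. By property (1), $|\Sigma|\le M^{(1+\eta)K/(\rho D)}$.

**Construction.** Let $\mathcal A$ consist of the partial words $\sigma$ of size at most $h$ that satisfy the following condition.

> $(\ast)$ For every $w$-subset $J$ of $[K]$, there is $x\in V(H)^K$ such that $\sigma\subseteq\widehat C(x)$ and $\{x_j:j\in J\}$ is a hyperedge of $H$.

This family is closed under subsets. Let $G_H=G(\mathcal A)$. By inequality (1), its number of vertices is
$$n=O(|\Sigma|^h)=O(M^{(\varepsilon+\delta/2)K}).$$

To test $(\ast)$, try every $J$ and every tuple $(x_j)_{j\in J}$ that forms a hyperedge. Whether this tuple extends to an $x$ with $\sigma\subseteq\widehat C(x)$ splits into $\lambda=O(\log M)$ independent problems of constant size. So $G_H$ is built in time $O(nM^w\log M)$. As $w\le K^\alpha$, this is $O(M^{(\varepsilon+\delta)K})$ for large $K$.

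**Correctness.** If $x_1,\dots,x_K$ form a clique, then every subset of $\widehat C(x)$ of size at most $h$ satisfies $(\ast)$. Lemma 7 gives $\mathrm{VCdim}(G_H)\ge D$.

Conversely, suppose that $\mathrm{VCdim}(G_H)\ge s$. Lemma 7 gives a partial word $z$ of size $s$ all of whose subsets of size at most $t$ lie in $\mathcal A$. Since $s\ge\rho D$, for each $j\in[K]$ we can fix a set $R_j$ of at most $\eta D/K^\alpha$ positions of $z$ that determines $j$.

For a $w$-subset $J$ of $[K]$, the union of the $R_j$ with $j\in J$ has size at most $t$. By $(\ast)$, there is a tuple $x^J$ such that $\widehat C(x^J)$ agrees with $z$ on this union and $\{x^J_j:j\in J\}$ is a hyperedge.

If $j\in J\cap J'$, then $\widehat C(x^J)$ and $\widehat C(x^{J'})$ agree on $R_j$, so $x^J_j=x^{J'}_j$. Call this common value $x^*_j$. Then $\{x^*_j:j\in J\}$ is a hyperedge for every $J$. Since $w\ge2$, the vertices $x^*_1,\dots,x^*_K$ are distinct, and they form a $K$-clique. ∎

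## B Proofs of Corollary 2 and Proposition 1

We use Amano's lower bound for hypergraph cliques [3] in the following form. For every $\gamma<1$ there is $w$ such that, for every sufficiently large fixed $K$, no family of constant-depth circuits of size $O(M^{\gamma K})$ detects $K$-cliques in $w$-uniform hypergraphs on $M$ vertices.

*Proof of Corollary 2.* Choose $\delta$ so that $\gamma=c(\varepsilon+\delta)<1$, and take $w$ as above. Apply Theorem 1 with $\alpha=1/2$ and a sufficiently large $K\ge w^2$, and put $k=2^D$.

The vertex set of $G_H$ and its ordering depend only on $M$. Each bit of its description is either constant or a function of a single bit of the form "$\sigma\in\mathcal A$". By $(\ast)$, such a bit is an AND of $\binom Kw$ ORs of hyperedge indicators. So $G_H$ is computed from $H$ by a constant-depth circuit with $O(nM^w)=O(M^{\gamma K})$ wires.

Composing it with a distinguishing circuit of size $O(n^c)=O(M^{\gamma K})$ would contradict Amano's bound. ∎

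*Proof of Proposition 1.* We reduce from $K$-Clique in a graph $H$, with $K\ge3$. Use Lemma 7 with $\Sigma=V(H)$, $D=2K$, $s=D-1$ and $h=3$, so that $t=2$. Group the positions into $K$ pairs. Let $\mathcal A$ consist of the partial words of size at most three in which letters from different pairs carry adjacent vertices of $H$.

A clique with each vertex written twice gives $\mathrm{VCdim}(G(\mathcal A))\ge D$. Conversely, a partial word of size $D-1$ meets every pair, so $\mathrm{VCdim}(G(\mathcal A))\ge D-1$ yields a clique.

Thus, for $\varepsilon=1/(D-1)$, an $\varepsilon$-estimate is at least $D-1$ exactly when $H$ has a $K$-clique. The graph $G(\mathcal A)$ is $4^K$-degenerate and can be built in time $2^{O(K)}|V(H)|^3$. The assumed algorithm would therefore put $K$-Clique in FPT. ∎
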